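# Anytime Influence Bounds from a Single Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the anytime influence bound of Scaman, Lemonnier and Vayatis, which controls a continuous-time information cascade through the spectral radius of its symmetrized Laplace Hazard matrix. We replace the function $1-e^{-y}$ by its tangent at the point prescribed by the bound itself. The problem then becomes linear, so no correlation inequality is needed, and the spectral step reduces to a quadratic inequality in one unknown. We obtain the original bound for every network, set of influencers and time horizon, together with a slightly stronger mean-square form. We also recover its consequences for critical times and SIR epidemics.

## 1 Introduction

A disease in a population and a product in a social network both spread along edges, after random delays. Anyone who hopes to slow or promote such a process needs to know how many nodes it can reach before a given date. The expectation of this number, called the *influence*, is the objective of influence maximization [1], and the Continuous-Time Information Cascade model [2] is a standard framework for studying its growth in time.

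Spectral bounds on the influence first concerned the final size of the contagion. Draief, Ganesh and Massoulié [3] treated sub-critical epidemics by a union bound over paths. Lemonnier, Scaman and Vayatis [4] introduced the *Hazard matrix* and obtained a bound valid in all regimes, which they later extended to locally correlated edges [5]. The finite-time problem was solved in [6] with the *Laplace Hazard matrix*. The only proof of that result known to us is the original one, which adapts [4]. It decouples the neighbors of a node by the FKG inequality, applies Jensen's inequality once over time and once over nodes, and then analyzes an implicit exponential inequality in two unknowns.

In this paper, we prove the main result of [6] (Proposition 2 there) without any of these four steps. We bound $1-e^{-y}$ by an affine function *before* taking expectations, after which the dependence between neighbors is irrelevant. The tangent at the origin would only give a sub-critical bound of the kind found in [3]. Our observation is that the tangent at the fixed point appearing in the statement gives the exact bound of [6] in every regime.

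Several ingredients are borrowed. The chord bound on the logarithm and the use of the Rayleigh quotient with Cauchy–Schwarz come from [4, 6]. Cutting a node out of the network is the cavity device of Karrer and Newman [7], also used in [8]; both works follow it with a correlation inequality. Lee, Tenneti and Eun [9] linearize $1-e^{-y}$ at the initial state in order to bound the mean-field SI equations. Exponentially weighted suprema are a classical tool for integral equations, known as Bielecki norms.

Section 2 sets up the model. Section 3 states the bounds and explains the argument, and Section 4 treats the SIR model. Complete proofs, which rely on none of the cited results, appear under Mathematical Arguments.

## 2 Information Cascades in Continuous Time

### 2.1 Transmission delays and influence

Consider a directed network $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes. Its edges carry independent delays $\tau_{ij}\in[0,+\infty]$, and we set $\tau_{ij}=+\infty$ for $(i,j)\notin\mathcal E$. We write $p_{ij}$ for the restriction of the law of $\tau_{ij}$ to $[0,+\infty)$. This sub-probability measure need not have a density, so discrete-time cascades are included.

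Given a set $A\subset\mathcal V$ of *influencers*, the infection time $\tau_v$ is the least total delay along a directed path from $A$ to $v$ (see [10]). It is zero on $A$, and it is enough to consider simple paths. The *influence* of $A$ at time $T$ is

$$\sigma_A(T)=\sum_{v\in\mathcal V}\mathbb P(\tau_v\le T).$$

### 2.2 The Laplace Hazard matrix

As in [6], we assume that $a_{ij}=\mathbb P(\tau_{ij}<+\infty)<1$ for all $i,j$.

**Definition 1** ([6]). *For $s\ge0$, the* Laplace Hazard matrix *has entries*

$$\mathcal{LH}_{ij}(s)=c_{ij}\,\hat p_{ij}(s),\qquad c_{ij}=\frac{-\ln(1-a_{ij})}{a_{ij}},\qquad \hat p_{ij}(s)=\int_{[0,+\infty)}e^{-su}\,p_{ij}(du),$$

*with $c_{ij}=1$ if $a_{ij}=0$. We denote by $\rho(s)$ the spectral radius of $\frac12\big(\mathcal{LH}(s)+\mathcal{LH}(s)^\top\big)$.*

We use this definition through two inequalities:

$$1-x\ge e^{-c_{ij}x}\qquad\text{for } 0\le x\le a_{ij}, \tag{1}$$

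$$z^\top\mathcal{LH}(s)\,z\le\rho(s)\,z^\top z\qquad\text{for } z\in\mathbb R^n. \tag{2}$$

The first says that the concave function $\ln(1-x)$ lies above its chord. The second is the Rayleigh bound for the symmetrized matrix.

### 2.3 The critical time of a contagion

A cascade is *sub-critical* when its influence is $o(n)$. The time at which this regime ends is well defined.

**Theorem 1** ([6, Theorem 1]). *Take a sequence of networks of size $n$, and let $\sigma_n(t)$ be the largest influence of a single node at time $t$. There is exactly one $T^c\in[0,+\infty]$ such that, for all sequences of times $(T_n)$,*

$$\limsup_n T_n<T^c\ \Longrightarrow\ \sigma_n(T_n)=o(n)\ \Longrightarrow\ \liminf_n T_n\le T^c .$$

This follows from monotonicity alone. We include the proof, essentially that of [6], for completeness.

## 3 Theoretical bounds for the influence

### 3.1 Upper bound on the influence at time $T$

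Fix $n_0<n$. When $n_0\rho(s)>0$, let $\gamma(s)$ be the smallest solution in $(0,1]$ of

$$\gamma=1-\exp\left(-\rho(s)\gamma-\frac{\rho(s)\,n_0}{\gamma\,(n-n_0)}\right). \tag{3}$$

It exists because the right-hand side is continuous, tends to $1$ as $\gamma\to0^+$, and is less than $1$ at $\gamma=1$. When $n_0\rho(s)=0$, set $\gamma(s)=0$.

Here is the main result. Eq. 4 is Proposition 2 of [6], and Eq. 5 is a by-product of our proof.

**Theorem 2.** *For every set $A$ of $n_0<n$ influencers and every $T\ge0$,*

$$\sigma_A(T)\le n_0+(n-n_0)\inf_{s\ge0}\gamma(s)e^{sT}. \tag{4}$$

*Moreover, for every $s\ge0$,*

$$\Big(\frac1{n-n_0}\sum_{i\notin A}\mathbb P(\tau_i\le T)^2\Big)^{1/2}\le\gamma(s)e^{sT}. \tag{5}$$

The proof reads Eq. 3 as $\gamma=1-e^{-L}$ and takes the tangent $b+qy$ to $1-e^{-y}$ at $y=L$. Conditioning on the edges that do not enter a node $i\notin A$ shows that the numbers $z_i=\sup_{t\ge0} e^{-st}\,\mathbb P(\tau_i\le t)$ satisfy

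$$z_i\le b+q\sum_j\mathcal{LH}_{ji}(s)\,z_j .$$

Multiplying by $z_i$ and summing gives a quadratic inequality for their root mean square outside $A$. By the choice of $L$, the positive root of this quadratic is $\gamma$.

**Corollary 1** ([6, Corollary 1]). *Whenever $\rho(s)<1$,*

$$\sigma_A(T)\le n_0+\sqrt{n_0(n-n_0)}\,\sqrt{\frac{\rho(s)}{1-\rho(s)}}\;e^{sT}.$$

### 3.2 Lower bound on the critical time

Corollary 1 is of order $\sqrt n\,e^{sT}$, so it keeps the cascade sub-critical until $e^{sT}$ approaches $\sqrt n$.

**Corollary 2** ([6, Corollary 3]). *Consider a sequence of networks of size $n$, with $n_0$ fixed. Suppose that, for large $n$, the numbers $s_n,s_n'>0$ satisfy $\rho_n(s_n)=1$ and $\rho_n(s_n')=1-1/\ln n$, and that $s_n'/s_n\to1$. If $\limsup_n 2s_nT_n/\ln n<1$, then $\sigma_A(T_n)=o(n)$ uniformly over sets $A$ of size $n_0$. In particular,*

$$T^c\ge\liminf_{n\to+\infty}\frac{\ln n}{2s_n}.$$

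## 4 Application to the SIR epidemic model

Consider an undirected network with adjacency matrix $\mathcal A$. In the SIR model, each node $j$ stays contagious for an exponential time $\theta_j$ of rate $\delta>0$. Each directed edge $(j,k)$ has an exponential contact time $w_{jk}$ of rate $\beta>0$, and all these variables are independent. The delay $\tau_{jk}$ equals $w_{jk}$ if $w_{jk}<\theta_j$, and $+\infty$ otherwise.

Delays leaving the same node are now dependent, and [6] handles them by a second application of FKG. They can also be reduced to Theorem 2 by the node-by-node comparison of Kuulasmaa [11], which Wilkinson and Sharkey [12] use at finite times.

**Proposition 1** ([6, Proposition 3]). *Theorem 2 and its corollaries hold for the SIR model with*

$$\rho(s)=\ln\Big(1+\frac\beta\delta\Big)\,\frac{\beta+\delta}{s+\beta+\delta}\;\rho(\mathcal A),$$

*where $\rho(\mathcal A)$ is the spectral radius of $\mathcal A$.*

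## 5 Conclusion

The anytime influence bound is stated through a nonlinear equation, but it follows from a linear inequality between infection probabilities. The equation only selects the point of tangency. Making this choice at the start removes the correlation inequality, both uses of Jensen's inequality and the analysis of the implicit inequality, with no loss in the result.

## Mathematical Arguments

### Existence of the critical time: proof of Theorem 1

*Proof of Theorem 1.* Let $S=\{t\ge0:\sigma_n(t)=o(n)\}$ and $T^c=\sup S$, with $\sup\emptyset=0$. Each $\sigma_n$ is nondecreasing. If $\limsup T_n<T^c$, then some $t\in S$ eventually exceeds $T_n$, so $\sigma_n(T_n)=o(n)$. If $\sigma_n(T_n)=o(n)$, then $S$ contains $[0,\liminf T_n)$, so $\liminf T_n\le T^c$. Finally, if two values $T'<T''$ both had the stated property, a constant sequence $t\in(T',T'')$ would satisfy $\sigma_n(t)=o(n)$ and hence $t\le T'$, a contradiction. $\square$

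### Upper bound on the influence: proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $s\ge0$, drop it from the notation, and put $m=n-n_0$. If $n_0\rho=0$, then $A$ is empty or all $p_{ij}$ vanish, so almost surely no node outside $A$ is infected. Assume therefore that $n_0\rho>0$.

Let $L=\rho\gamma+\rho n_0/(m\gamma)$, so that $\gamma=1-e^{-L}$ by Eq. 3. The concave function $1-e^{-y}$ lies below its tangent at $L$:

$$1-e^{-y}\le b+qy,\qquad\text{where } q=e^{-L},\quad b=\gamma-qL. \tag{6}$$

Taking $y=0$ shows that $b\ge0$. For each node $i$, define

$$z_i=\sup_{t\ge0}\,e^{-st}\,\mathbb P(\tau_i\le t)\in[0,1].$$

**One node.** Fix $i\notin A$ and $t\ge0$. Let $\tau'_j\ge\tau_j$ be the infection times after the edges entering $i$ are deleted. The vector $\tau'$ is independent of the delays $(\tau_{ji})_j$. A simple path to $i$ enters $i$ only at its last step, so $\tau_i=\min_j(\tau'_j+\tau_{ji})$.

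Put $P_j=\mathbb P(\tau'_j+\tau_{ji}\le t\mid\tau')\in[0,a_{ji}]$. The independence of the delays, Eq. 1 and Eq. 6 give in turn

$$\mathbb P(\tau_i\le t\mid\tau')=1-\prod_j(1-P_j)\le1-e^{-\sum_jc_{ji}P_j}\le b+q\sum_jc_{ji}P_j. \tag{7}$$

Since $\tau'_j\ge\tau_j$, the definition of $z_j$ yields

$$\mathbb E[P_j]=\int_{[0,t]}\mathbb P(\tau'_j\le t-u)\,p_{ji}(du)\le\int_{[0,t]}z_je^{s(t-u)}\,p_{ji}(du)\le e^{st}\,\hat p_{ji}\,z_j .$$

Take expectations in Eq. 7, multiply by $e^{-st}$, and take the supremum over $t$. As $be^{-st}\le b$, we get

$$z_i\le b+q\sum_j\mathcal{LH}_{ji}\,z_j\qquad\text{for all } i\notin A. \tag{8}$$

**All nodes.** Define $r\ge0$ by $\sum_{i\notin A}z_i^2=mr^2$. Then $z^\top z=mr^2+n_0$, and $\sum_{i\notin A}z_i\le mr$ by Cauchy–Schwarz. Multiply Eq. 8 by $z_i$ and sum over $i\notin A$. Since $z$ and $\mathcal{LH}$ are nonnegative, Eq. 2 gives

$$mr^2\le bmr+q\,z^\top\mathcal{LH}\,z\le bmr+q\rho\,(mr^2+n_0).$$

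If $r>\gamma$, dividing by $mr^2$ would give

$$1\le\frac br+q\rho+\frac{q\rho n_0}{mr^2}<\frac b\gamma+q\rho+\frac{q\rho n_0}{m\gamma^2}=\frac{b+qL}{\gamma}=1 .$$

Hence $r\le\gamma$. As $\mathbb P(\tau_i\le T)\le e^{sT}z_i$, this proves Eq. 5, and also

$$\sigma_A(T)\le n_0+e^{sT}\sum_{i\notin A}z_i\le n_0+m\gamma e^{sT}.$$

Since $s$ was arbitrary, Eq. 4 follows. $\square$

*Proof of Corollary 1.* We may assume $n_0\rho>0$. The inequality $\gamma=1-e^{-L}\le L$ rearranges to $(1-\rho)\gamma^2\le\rho n_0/m$. Substitute this into Eq. 4. $\square$

### Lower bound on the critical time: proof of Corollary 2

*Proof of Corollary 2.* There is $\eta>0$ such that $s'_nT_n\le(\frac12-\eta)\ln n$ for large $n$. Corollary 1 at $s=s_n'$ then gives

$$\sigma_A(T_n)\le n_0+\sqrt{n_0\ln n}\;n^{1-\eta}=o(n).$$

This applies to $n_0=1$ and any constant sequence $T_n=t<\liminf_n \ln n/(2s_n)$. By Theorem 1, every such $t$ is at most $T^c$. $\square$

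### Application to the SIR model: proof of Proposition 1

*Proof of Proposition 1.* The vectors $(\tau_{jk})_k$, for $j\in\mathcal V$, are mutually independent. Replace them, one at a time, by vectors with the same marginals and independent coordinates. We claim that no replacement decreases $\mathbb P(\tau_i\le T)$, for any $i\notin A$.

When treating $j$, condition on the delays of all edges that do not leave $j$. A simple path uses at most one edge leaving $j$. The event $\{\tau_i>T\}$ is therefore either empty or of the form $\bigcap_k\{\tau_{jk}>u_k\}$, where $k$ ranges over the neighbors of $j$ and the thresholds $u_k\in[-\infty,T]$ are fixed by the conditioning. In the second case, let

$$g_k(\theta)=\mathbb P(\tau_{jk}>u_k\mid\theta_j=\theta)=e^{-\beta\min(\theta,\,\max(u_k,0))}.$$

The event has probability $\mathbb E\prod_kg_k(\theta_j)$ before the replacement and $\prod_k\mathbb E\,g_k(\theta_j)$ after it.

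For bounded nonincreasing functions $f,g$ and an independent copy $\theta'$ of $\theta_j$, expanding

$$\mathbb E\big[(f(\theta_j)-f(\theta'))(g(\theta_j)-g(\theta'))\big]\ge0$$

gives Chebyshev's inequality $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$. Products of the $g_k$ are nonnegative and nonincreasing, so induction yields $\mathbb E\prod_kg_k\ge\prod_k\mathbb E\,g_k$. This proves the claim.

The SIR infection probabilities are thus bounded by those of the independent cascade with edge densities $\beta e^{-(\beta+\delta)t}$. On each edge of that cascade, $a_{jk}=\beta/(\beta+\delta)$ and $\hat p_{jk}(s)=\beta/(s+\beta+\delta)$. Therefore

$$\mathcal{LH}(s)=\ln\Big(1+\frac\beta\delta\Big)\,\frac{\beta+\delta}{s+\beta+\delta}\;\mathcal A ,$$

and Theorem 2 and its corollaries apply with the stated $\rho(s)$. $\square$
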